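# The cost of directional stationarity in DC programs: a square-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many convex subproblems are needed to approximate a directional stationary point of a DC program $\min(g-h)$ in which both components are nonsmooth. Suppose that the subgradients of $h$ lie in a compact convex set $K$, and let $N$ be the covering number of $K$ at the required accuracy. The general method of Le Thi, Huynh and Pham Dinh solves up to $N$ subproblems per iteration. We prove that the optimal number is $N^{1/2\pm\eta}$ for every $K$ and every $\eta>0$. This holds up to a constant change of accuracy and a polynomial factor, neither of which depends on the dimension. A deterministic DCA-type scheme attains the upper bound. The lower bound holds for all randomized algorithms, even if one component is completely known. Both bounds follow from a structure theorem for the metric entropy of convex sets, which also gives the Euclidean duality of metric entropy with any exponent larger than one.

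## 1. Introduction

Many nonsmooth nonconvex problems can be written as a Difference-of-Convex (DC) program
$$(P)\qquad \min\{f(x):=g(x)-h(x):\ x\in\mathbb R^n\},$$
where $g$ is proper, lower semicontinuous and convex, and $h$ is finite and convex. The DC Algorithm (DCA) linearizes $h$ and solves one convex subproblem per iteration [13]. It looks for a *critical* point, at which $\partial g(x)\cap\partial h(x)\ne\emptyset$. Such a point may still have a descent direction. A *directional stationary* point has none, and is characterized by $\partial h(x)\subseteq\partial g(x)$.

Pang, Razaviyayn and Alvarado [18] compute directional stationary points when $h$ is a finite maximum of smooth convex functions, using one subproblem for each nearly active piece. Their approach was developed in [6, 14], and Beck and Hallak [4] treat smooth $g$ under linear constraints. Feng and Yuan [8], Niu [17], and Greenstein and Hallak [9] use randomization to obtain directional stationary accumulation points with cheaper iterations.

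Le Thi, Huynh and Pham Dinh [12] give a DCA-type scheme for an arbitrary convex function $h$. It covers the nearby subgradients of $h$ by small balls and solves up to one subproblem per ball. They note that its cost is governed by a covering number [12, Remark 4]. We ask how much of this cost is necessary.

Lower bounds that are exponential in the dimension are known for approaching approximately stationary points of Lipschitz functions [11] and of certain DC functions [21]. These concern the Euclidean Lipschitz class and do not describe how the cost depends on the set of subgradients. In fixed dimension, approximation of convex bodies by polytopes [3, 5, 7] suggests that convexity should save a square root. However, the constants in those results grow at least exponentially with $n$, and can exceed the covering number itself.

**Our contributions.** Let $K$ be a compact convex set of diameter $G$ that contains the subgradients of $h$. Let $N(K,r)$ be the least number of balls of radius $r$ that cover $K$. We seek a point within distance $\delta$ of an $\varepsilon$-directional stationary point, starting with an optimality gap of at most $\Delta$.

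i) *A square-root law for every $K$.* For each $\eta\in(0,1/2)$ there is a constant $C_\eta$, depending only on $\eta$, such that the optimal number $Q$ of convex subproblems satisfies
$$\frac{\varepsilon}{4G}\,N(K,C_\eta\varepsilon)^{\frac12-\eta}-1\ \le\ Q\ \le\ \Big(1+\frac{4\Delta}{\delta\varepsilon}\Big)\,N(K,\varepsilon/C_\eta)^{\frac12+\eta}$$
whenever $\varepsilon\le G$ and $\Delta\ge\delta G^2/\varepsilon$ (Theorems 3.6 and 4.1). The same law governs global minimization over a ball.

ii) *A structure theorem for metric entropy.* After factoring out a subspace of dimension at most $\eta\log N(K,r)$, the set $K$ can be covered by only $N(K,r)^\eta$ balls of a comparable radius (Theorem 3.2). This removes the dimension from the estimates. It also lowers the exponent in the duality theorem of Artstein, Milman and Szarek [1] to $1+\eta$ (Corollary 3.4).

iii) *A method without coverings.* Gaussian sampling of subgradients has a cost determined by the Gaussian width of $K$, with an exponent of optimal order (Theorem 5.1).

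**Organization of the paper.** Section 2 collects definitions and classical tools. Section 3 presents the algorithm, the structure theorem and the upper bound. Section 4 proves the lower bound. Section 5 treats the randomized method, and Section 6 concludes.

## 2. Background on approximate stationarity and covering numbers

We write $B$ for the closed Euclidean unit ball and $B[x,\delta]=x+\delta B$. The support function and the indicator function of a set $S$ are $\sigma_S$ and $\chi_S$. For a subspace $F$, we put $B_F=B\cap F$, and $P$, $P^\perp$ are the orthogonal projections onto $F$, $F^\perp$. We write $\|v\|_A^2=\langle Av,v\rangle$. The letter $C$ denotes absolute constants, which may change from line to line.

A point $\hat x\in\operatorname{dom}g$ is *$\varepsilon$-directional stationary* if
$$f'(\hat x,d)\ge-\varepsilon\|d\|\quad\text{for all }d\in\mathbb R^n.$$
Equivalently, $\partial h(\hat x)\subseteq\partial g(\hat x)+\varepsilon B$. A *$(\delta,\varepsilon)$-solution* of $(P)$ is a point within distance $\delta$ of such a point. Neither notion depends on the DC decomposition. The following form of Ekeland's argument provides a stopping test.

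**Proposition 2.1.** *If $x\in\operatorname{dom}g$ and $f(x)\le\min_{B[x,\delta]}f+\varepsilon\delta/2$, then $x$ is a $(\delta,\varepsilon)$-solution.*

*Proof.* Let $\hat x$ minimize $f+\varepsilon\|\cdot-x\|$ over $B[x,\delta]$. Then $\varepsilon\|\hat x-x\|\le f(x)-f(\hat x)\le\varepsilon\delta/2$, so $\hat x$ is interior to the ball. Hence $f(z)\ge f(\hat x)-\varepsilon\|z-\hat x\|$ for all $z$ near $\hat x$. $\square$

Let $N(U,V)$ be the least number of translates of $V$ that cover $U$, so that $N(U,r)=N(U,rB)$. The number $N(U,r)$ does not increase when $U$ is replaced by a subset or by its image under a linear contraction. If $U$ is closed and convex, the centers can be chosen in $U$.

Throughout, $\xi$ is a standard Gaussian vector, and $w(S)=\mathbb E\,\sigma_S(\xi)$ is the Gaussian width of $S$. We use four classical facts; see [19], and [15] for the nonsymmetric case of (F4).

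* **(F1)** If $V\subseteq U$ are symmetric convex bodies in dimension $d$, then $N(U,V)\le3^d\operatorname{vol}U/\operatorname{vol}V$.
* **(F2)** If $S\subseteq sB$ has at most $e^k$ points, with $k\ge1$, then $\mathbb E\max_{v\in S}\langle\xi,v\rangle^2\le Cs^2k$.
* **(F3)** (Sudakov) For every bounded set $S$ and $s>0$, $\log N(S,s)\le Cw(S)^2/s^2$.
* **(F4)** (Milman) For every convex body $L$ in dimension $d$, there is a centered ellipsoid $E$ with $N(L,E)\le C^d$ and $N(E,L)\le C^d$.

## 3. Algorithm for finding approximate directional stationary points

### 3.1. The generic scheme

As in [12], each iteration solves several convex subproblems and keeps the best solution.

---

**Algorithm 1:** Finding a $(\delta,\varepsilon)$-solution

`Initialization:` Choose $x^0\in\operatorname{dom}g$.

`Repeat` for $k=0,1,\dots$:

1. Choose a finite set $Y\subset\mathbb R^n$ and a symmetric matrix $A\succeq0$.
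2. For each $y\in Y$, compute a solution $x_y$ of
$$\min\Big\{g(x)-\langle y,x\rangle+\tfrac1{2\delta}\|x-x^k\|_A^2:\ x\in B[x^k,\delta]\Big\}.\tag{3.1}$$
3. Let $x^{k+1}$ be a point $x_y$ with the least value of $f$.

`Until` $f(x^{k+1})\ge f(x^k)-\varepsilon\delta/4$. `Return` $x^k$.

---

**Proposition 3.1.** *Suppose that $f(x^0)-\inf f\le\Delta$. Then Algorithm 1 stops after at most $1+4\Delta/(\delta\varepsilon)$ iterations. If its last iteration satisfies*
$$f(x^{k+1})\le\min_{B[x^k,\delta]}f+\varepsilon\delta/4,\tag{3.2}$$
*then it returns a $(\delta,\varepsilon)$-solution.*

*Proof.* Every iteration except the last decreases $f$ by more than $\varepsilon\delta/4$. At the last one, (3.2) and the stopping test give the hypothesis of Proposition 2.1. $\square$

It remains to obtain (3.2) with a small set $Y$.

### 3.2. The low-dimensional part of a covering number

Volume arguments in dimension $d$ lose a factor $C^d$. The next theorem allows us to use them in a dimension where this loss is negligible.

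**Theorem 3.2.** *For every $\eta>0$ there is $\lambda=\lambda(\eta)\ge1$ with the following property. For every $n$, every nonempty compact convex set $K\subset\mathbb R^n$ and every $r>0$, there is a subspace $F$ such that*
$$\dim F\le\eta\log N(K,r)\qquad\text{and}\qquad N(P^\perp K,\lambda r)\le N(K,r)^\eta.$$

We prove it by iterating the lemma below. The lemma uses three classical ideas (see [19]): an extremal position in the manner of Lewis, damping of higher Hermite components as in Pisier's work on $K$-convexity, and Maurey's empirical method. An iteration over rapidly growing radii also appears in [1].

**Lemma 3.3.** *There is an absolute constant $\Gamma_*$ such that the following holds for $\Gamma\ge\Gamma_*$. If $L\subseteq\Gamma B$ is symmetric, compact and convex, and $N(L,1)\le e^H$, then some subspace $F$ satisfies*
$$\dim F\le\frac{CH}{\sqrt{\log\Gamma}}\qquad\text{and}\qquad\log N(P^\perp L,\Gamma^{6/7})\le\frac{CH}{\sqrt{\log\Gamma}}.$$

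*Proof.* If $L\subseteq\Gamma^{6/7}B$, take $F=\{0\}$. Otherwise $L$ contains a segment of length $2\Gamma^{6/7}$, so $H\ge\frac67\log\Gamma$. Set
$$m=\lfloor\sqrt{\log\Gamma}\rfloor,\quad\kappa=\frac Hm,\quad\ell=\Gamma^{2/3},\quad t=\lceil\ell\rceil,\quad\rho=\Gamma^{-1/6},\quad\tau=\frac{\Gamma^{5/6}}{\sqrt\kappa}.$$
For $\Gamma_*$ large we have $m\ge1$, $\kappa\ge1$, $(8m)^m\le\ell$ and $tm\le\ell^2$. Fix a symmetric set $S\subseteq L$ with $L\subseteq S+B$ and $|S|\le e^{2H}$.

*Step 1: choice of $F$.* Let $\Sigma$ minimize
$$w(\Sigma^{1/2}S)-\tfrac\tau2\log\det\Sigma\quad\text{over}\quad0\prec\Sigma\preceq I.$$
A minimizer exists because the first term is continuous and nonnegative, while the second tends to $+\infty$ as $\det\Sigma\to0$.

Let $J\succeq0$ be the Hessian at $0$ of the smooth convex function $x\mapsto\mathbb E\,\sigma_S(x+\Sigma^{1/2}\xi)$. By the heat equation for the Gaussian density, the gradient of $w(\Sigma^{1/2}S)$ with respect to $\Sigma$ is $J/2$. Thus $\Lambda:=\tau\Sigma^{-1}-J$ satisfies
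$$\operatorname{tr}\big(\Lambda(\Sigma'-\Sigma)\big)\le0\quad\text{whenever }0\prec\Sigma'\preceq I.$$
Taking $\Sigma'=\Sigma-vv^{\mathsf T}$ with $v$ small gives $\Lambda\succeq0$. Taking $\Sigma'=I$ then gives $\Lambda(I-\Sigma)=0$.

Put $U=\Sigma^{1/2}$ and $F=\operatorname{range}(I-\Sigma)$. Then $\Lambda$ vanishes on $F$, and $U$ is the identity on $F^\perp$. Hence
$$M:=UJU=\tau I-\Lambda$$
satisfies $0\preceq M\preceq\tau I$ and equals $\tau I$ on $F$.

Let $y(\xi)$ be the point of $US$ that maximizes $\langle\xi,\cdot\rangle$. It is almost surely unique, and $\mathbb E\,y(\xi)=0$ by symmetry. The function $x\mapsto\mathbb E\,\sigma_{US}(x+\xi)$ has gradient $\mathbb E\,y(x+\xi)$, and its Hessian at $0$ is $M$. Differentiating the Gaussian density gives $M=\mathbb E[y(\xi)\xi^{\mathsf T}]$. With $\omega:=w(US)$, we conclude that
$$\omega=\operatorname{tr}M,\qquad\tau\dim F\le\omega,\qquad\|M\|_{\rm HS}^2\le\tau\omega.\tag{3.3}$$

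*Step 2: few distinct scales can be entropy-rich.* We claim that
$$N(UL\cap\ell B,\ \ell/m)\le e^\kappa.\tag{3.4}$$
Take a maximal subset of $UL\cap\ell B$ with mutual distances greater than $\ell/m$. Let $q=1/(8m)$. For $a_0,\dots,a_{m-1}$ in this subset, the point $\frac12\sum_iq^ia_i$ belongs to $UL$. If two such sequences first differ at index $i$, the distance between the resulting points exceeds
$$\frac12\Big(\frac{q^i\ell}m-\frac{2\ell q^{i+1}}{1-q}\Big)\ge\frac{q^i\ell}{4m}\ge2q^m\ell\ge2.$$
Since $N(UL,1)\le e^H$, there are at most $e^H$ sequences. This proves (3.4).

*Step 3: the estimate $\omega\le C\tau\kappa$.* Let $\xi,\xi_1',\dots,\xi_t'$ be independent standard Gaussian vectors, and put
$$\xi_i=\rho\xi+\sqrt{1-\rho^2}\,\xi_i',\qquad u=\frac1t\sum_{i=1}^ty(\xi_i).$$
The vector $u$ lies in $UL$ and takes at most $e^{2tH}$ values. Since $\mathbb E[\xi\mid\xi_i]=\rho\xi_i$, we have $\mathbb E\langle\xi,u\rangle=\rho\omega$.

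Expand $y=\sum_{j\ge1}y_j$ into Hermite components. Then $y_1(\xi)=M\xi$ and $\sum_j\|y_j\|_{L^2}^2\le\Gamma^2$. For $i\ne i'$, the vectors $\xi_i$ and $\xi_{i'}$ have correlation $\rho^2$, so
$$\mathbb E\langle y(\xi_i),y(\xi_{i'})\rangle=\sum_{j\ge1}\rho^{2j}\|y_j\|_{L^2}^2\le\rho^2\tau\omega+\rho^4\Gamma^2.$$
Therefore
$$\|u\|_{L^2}^2\le\Gamma^2/t+\rho^4\Gamma^2+\rho^2\tau\omega\le2\ell^2+\rho^2\tau\omega.\tag{3.5}$$

Let $\mathcal V\subseteq UL\cap\ell B$ be the set of possible values of $u/\max(1,\|u\|/\ell)$. Write each $v\in\mathcal V$ as
$$v=a+(b-a)+(v-b),$$
where $a$ is a nearest point to $v$ in the net given by (3.4), and $b$ is a nearest point to $v$ in a minimal $1$-net of $UL$. The three terms range over sets with at most $e^\kappa$, $e^{2H}$ and $e^{2tH}$ points. Their norms are at most $\ell$, $2\ell/m$ and $1$, respectively. By (F2), the variable $Z=\max_{v\in\mathcal V}|\langle\xi,v\rangle|$ satisfies
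$$\|Z\|_{L^2}\le C\Big(\ell\sqrt\kappa+\frac\ell m\sqrt H+\sqrt{tH}\Big)\le C\ell\sqrt\kappa.$$

Now $\langle\xi,u\rangle\le(1+\|u\|/\ell)Z$. The Cauchy–Schwarz inequality and (3.5) give
$$\rho\omega\le C\sqrt\kappa\,\big(\ell+\rho\sqrt{\tau\omega}\big).$$
Since $\ell/\rho=\tau\sqrt\kappa$, this reads $\omega\le C(\tau\kappa+\sqrt{\tau\kappa\,\omega})$. Hence $\omega\le C\tau\kappa$.

*Step 4: conclusion.* By (3.3), $\dim F\le C\kappa$. Since $P^\perp U=P^\perp$, Jensen's inequality gives $w(P^\perp S)\le w(US)=\omega$. Applying (F3) with $s=\tau\sqrt\kappa=\Gamma^{5/6}$ yields $\log N(P^\perp S,\Gamma^{5/6})\le C\kappa$. Finally, $P^\perp L\subseteq P^\perp S+B$ and $\Gamma^{5/6}+1\le\Gamma^{6/7}$. $\square$

*Proof of Theorem 3.2.* By scaling, assume $r=1$. The symmetric set $K_0=(K-K)/2$ satisfies $N(K_0,1)\le e^H$ with $H=2\log N(K,1)$. Fix $\Gamma_0\ge\Gamma_*$, put $\Gamma_i=\Gamma_0^{(7/6)^i}$, and choose $j$ with $K_0\subseteq\Gamma_jB$.

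We construct subspaces $F_j=\{0\}\subseteq F_{j-1}\subseteq\dots\subseteq F_0$. Writing $\Pi_i$ for the projection onto $F_i^\perp$, we require
$$\max\big\{\dim F_i,\ \log N(\Pi_iK_0,2\Gamma_i)\big\}\le\sum_{l=i+1}^j\frac{CH}{\sqrt{\log\Gamma_l}}.\tag{3.6}$$
This holds for $i=j$.

Given $F_i$ with $i\ge1$, let $L=\Pi_iK_0\cap\Gamma_iB$. Cover $\Pi_iK_0$ by balls of radius $2\Gamma_i$ centered in $\Pi_iK_0$. By symmetry and convexity, the part of $\Pi_iK_0$ in each ball lies in a translate of $2L$. Since $N(L,1)\le e^H$, Lemma 3.3 provides a subspace $F'$ for $L$. Set $F_{i-1}=F_i+F'$. Then
$$N(\Pi_{i-1}K_0,2\Gamma_{i-1})\le N(\Pi_iK_0,2\Gamma_i)\,N(\Pi_{i-1}L,\Gamma_i^{6/7}),$$
and (3.6) follows for $i-1$.

For $i=0$, the sum in (3.6) is at most $CH/\sqrt{\log\Gamma_0}$, whatever $j$ is. This is at most $\eta\log N(K,1)$ when $\Gamma_0$ is large in terms of $\eta$. Since $K$ lies in a translate of $2K_0$, we may take $F=F_0$ and $\lambda=4\Gamma_0$. $\square$

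The theorem has a consequence outside optimization. Let $K^\circ$ denote the polar body. Artstein, Milman and Szarek [1] proved that there are absolute constants $\alpha_0,\beta\ge1$ such that, for all symmetric convex bodies,
$$N(B,\alpha_0K^\circ)\le N(K,B)^\beta,\qquad N(K,\alpha_0B)\le N(B,K^\circ)^\beta.\tag{3.7}$$
Their proof allows any $\beta>2$, with $\alpha_0$ depending on $\beta$.

**Corollary 3.4.** *The inequalities (3.7) hold for every $\beta>1$, with $\alpha_0$ depending only on $\beta$.*

*Proof.* Fix constants $\alpha_0,\beta$ for which (3.7) holds. By König and Milman [10], $N(L,B)$ and $N(B,L^\circ)$ differ by a factor of at most $C^d$ in dimension $d$. Polars of projections are taken in the corresponding subspace.

Apply Theorem 3.2 with $r=1$, and put $N=N(K,B)$. Then $B_F$ is covered by $N^{1+C\eta}$ translates of $(PK)^\circ$. By (3.7), $B_{F^\perp}$ is covered by $N^{\beta\eta}$ translates of $\alpha_0\lambda(P^\perp K)^\circ$. Adding the two coverings gives
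$$N\big(B,(1+\alpha_0\lambda)K^\circ\big)\le N^{1+C\eta}.$$

Next apply the theorem with $r=\alpha_0$. Put $N_*=N(B,K^\circ)$, so that $N(K,\alpha_0)\le N_*^\beta$ and $d:=\dim F\le\beta\eta\log N_*$. We have $(PK)^\circ=K^\circ\cap F$ and $N(B_F,2K^\circ\cap F)\le N_*$. Together with (F1), this gives $N(PK,B_F)\le C^dN_*$. Therefore
$$N(K,2\lambda\alpha_0)\le N(PK,B_F)\,N(K,\alpha_0)^\eta\le N_*^{1+C\eta}.$$
Since $\eta>0$ is arbitrary, the result follows. $\square$

### 3.3. The strategy for choosing the subproblems

The matrix $A$ describes the shape of $PK$.

**Lemma 3.5.** *Let $K$ be nonempty, compact and convex, let $r>0$, and let $F$ be a subspace of dimension $d$. There is a symmetric operator $A\succeq rI$ on $F$ such that, with $L=PK+rB_F$ and $V=\det(A/r)$,*
$$N(L,AB_F)\le C^d,\qquad\operatorname{vol}(AB_F)\le C^d\operatorname{vol}L,\qquad C^{-d}\le\frac V{N(PK,r)}\le C^d.$$

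*Proof.* Let $A_0B_F$, with $A_0\succ0$, be the ellipsoid given by (F4) for $L$. Set $A=A_0+rI$. Then
$$A_0B_F\subseteq AB_F\subseteq A_0B_F+rB_F.$$
The left inclusion gives the first assertion. The last set is covered by $C^d$ translates of $L+rB_F$, which lies in a translate of $2L$. This gives the second assertion.

Since $\operatorname{vol}L\le N(PK,r)\operatorname{vol}(2rB_F)$, we obtain $V\le C^dN(PK,r)$. Conversely, (F1) gives $N(PK,r)\le C^dN(AB_F,r)\le C^dV$. $\square$

---

**Update 1 for $(Y,A)$**

* Fix $\eta_0>0$, and put $\lambda=\lambda(\eta_0)$ and $r=\varepsilon/(12\lambda)$.
* Take $F$ from Theorem 3.2 and $A$ from Lemma 3.5. Extend $A$ by zero on $F^\perp$.
* Choose sets $Y_1\subset F$ and $Y_2\subset F^\perp$ of least cardinality such that
$$PK+AB_F\subseteq Y_1+(rA)^{1/2}B_F,\qquad P^\perp K\subseteq Y_2+\lambda rB.$$
* Set $Y=Y_1+Y_2$.

---

**Theorem 3.6.** *For every $\eta>0$ there are constants $\eta_0$ and $C_\eta$, depending only on $\eta$, with the following property. Suppose that $\partial h(x)\subseteq K$ for all $x$, and that $f(x^0)-\inf f\le\Delta$. Then Algorithm 1 with Update 1 returns a $(\delta,\varepsilon)$-solution after at most*
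$$\Big(1+\frac{4\Delta}{\delta\varepsilon}\Big)N(K,\varepsilon/C_\eta)^{\frac12+\eta}$$
*convex subproblems. It evaluates $f$ only at $x^0$ and at the solutions of these subproblems.*

*Proof.* Put $N=N(K,r)$ and $d=\dim F\le\eta_0\log N$. The set $PK+AB_F$ is covered by $C^d$ translates of $2AB_F$. Since $(rA)^{1/2}B_F\subseteq AB_F$, fact (F1) gives $|Y_1|\le C^dV^{1/2}$. Hence
$$|Y|\le C^dN^{1/2}N^{\eta_0}\le N^{1/2+C\eta_0}.$$
Choose $\eta_0$ with $C\eta_0\le\eta$, and put $C_\eta=12\lambda$. By Proposition 3.1, it suffices to verify (3.2).

Let $z=x^k+\delta v^*$ minimize $f$ over $B[x^k,\delta]$, and take $y^*\in\partial h(z)$. There is $y\in Y$ such that $e=y-y^*-Av^*$ satisfies
$$Pe\in(rA)^{1/2}B_F,\qquad\|P^\perp e\|\le\lambda r.$$
Write $x_y=x^k+\delta v$. Compare $x_y$ with $z$ in (3.1), and use $h(x_y)\ge h(z)+\delta\langle y^*,v-v^*\rangle$. This gives
$$\begin{aligned}\frac{f(x_y)-f(z)}\delta&\le\langle y-y^*,v-v^*\rangle-\tfrac12\|v\|_A^2+\tfrac12\|v^*\|_A^2\\&=\langle e,v-v^*\rangle-\tfrac12\|v-v^*\|_A^2\\&\le\sqrt r\,\|v-v^*\|_A-\tfrac12\|v-v^*\|_A^2+2\lambda r\\&\le\tfrac r2+2\lambda r\le\tfrac\varepsilon4.\qquad\square\end{aligned}$$

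**Remark 1.** The proof uses only the subgradients of $h$ on $B[x^k,\delta]$. At iteration $k$, one may therefore replace $K$ by the convex hull of these subgradients, which form the set covered in [12, Update 3]. The saving comes from the proximal term: along an axis of $A$ of length $a$, a mesh of size $\sqrt{ar}$ replaces a mesh of size $r$. For a ball, this is the mechanism behind the constructions in [5, 7].

## 4. The matching lower bound

We allow a strong oracle for a convex component $u\in\{g,h\}$. A query is any proper lower semicontinuous convex function $q$ with bounded domain. The oracle returns a minimizer $x$ of $u+q$, the value $u(x)$, and one element of $\partial u(x)$ if there is one. It reports infeasibility when $u+q\equiv+\infty$.

This covers function evaluations, subgradient evaluations and the subproblems (3.1). An algorithm must succeed however the oracle selects among valid answers.

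**Theorem 4.1.** *For every $\eta\in(0,1/2)$ there is $C_\eta$ with the following property. Let $K\subset\mathbb R^n$ be compact and convex with diameter $G$, and let $0<\varepsilon\le G$ and $\delta>0$. Consider the programs $(P)$ with $\partial h(x)\subseteq K$ for all $x$ and $f(0)-\inf f\le\delta G^2/\varepsilon$.*

*Suppose that a randomized algorithm makes at most $Q$ oracle calls and finds a $(\delta,\varepsilon)$-solution of each such program with probability at least $1/2$. Then*
$$Q+1\ge\frac\varepsilon{4G}\,N(K,C_\eta\varepsilon)^{\frac12-\eta}.$$
*This remains true if the algorithm knows $K$ and has complete knowledge of one of the two components, either $g$ or $h$.*

The proof hides a descent direction in one of many disjoint cones, in the tradition of [16, 11]. The main task is to find enough cones for an arbitrary $K$.

Call a finite set $Y$ *$\gamma$-exposed* if, for each $y\in Y$, there is $\theta_y\in B$ with
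$$\langle\theta_y,y-y'\rangle\ge\gamma\quad\text{for all }y'\in Y\setminus\{y\}.$$
This is a two-sided version of the convexified packings of [2].

**Lemma 4.2.** *For every $\eta\in(0,1/2)$ there is $C_\eta$ such that, for every $\gamma>0$, every nonempty compact convex set $K$ of diameter $G$ contains a $\gamma$-exposed set with at least*
$$(1+G/\gamma)^{-1}N(K,C_\eta\gamma)^{\frac12-\eta}$$
*points.*

*Proof.* Let $\eta_0>0$ be small, and put
$$\lambda=\lambda(\eta_0),\qquad r=8\lambda\gamma,\qquad N=N(K,r),\qquad N'=N(K,2\lambda r).$$
We first find a set $W\subseteq K$ with $|W|\ge(N')^{1/2-\eta}$, together with a convex quadratic function $\psi$, such that for distinct $y,y'\in W$,
$$\|\nabla\psi(y)\|\le1,\qquad\psi(y')\ge\psi(y)+\langle\nabla\psi(y),y'-y\rangle+2\gamma.\tag{4.1}$$

*Case 1: $N>(N')^2$.* A maximal subset of $K$ with mutual distances greater than $r$ has at least $N$ points. Some ball $B[c,2\lambda r]$ contains at least $N/N'>N'$ of them. Let $W$ consist of these points. Then (4.1) holds for $\psi(y)=\|y-c\|^2/(4\lambda r)$, because $r/(4\lambda)=2\gamma$.

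*Case 2: $N\le(N')^2$.* Take $F$ from Theorem 3.2, and $A,L,V$ from Lemma 3.5. Some translate $c+AB_F$ meets $L$ in a set of volume at least $C^{-d}\operatorname{vol}(AB_F)$.

In this intersection, choose a maximal subset whose mutual distances in the norm $\|\cdot\|_{A^{-1}}$ exceed $3\sqrt r$. Comparing volumes shows that it has at least $C^{-d}V^{1/2}$ points. Move each point into $PK$ by a Euclidean distance of at most $r$. Since $A\succeq rI$, each move has $A^{-1}$-norm at most $\sqrt r$.

Lift the resulting points to a set $W\subseteq K$. For distinct $y,y'\in W$, we then have
$$Py\in c+2AB_F,\qquad\|P(y-y')\|_{A^{-1}}^2>r.$$
Thus (4.1) holds for $\psi(y)=\frac14\|Py-c\|_{A^{-1}}^2$.

Moreover, $N'\le N(PK,r)N^{\eta_0}$ and $d\le\eta_0\log N$. Therefore
$$|W|\ge C^{-d}N(PK,r)^{1/2}\ge(N')^{1/2}N^{-C\eta_0}\ge(N')^{1/2-2C\eta_0}.$$
Choosing $\eta_0$ small enough completes Case 2.

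In both cases, (4.1) shows that the values of $\psi$ on $W$ lie in an interval of length $G$. Hence there is a subset $Y$, with $|Y|\ge|W|/(1+G/\gamma)$, on which $\psi$ varies by at most $\gamma$. By (4.1), this subset is $\gamma$-exposed with $\theta_y=\nabla\psi(y)$. Take $C_\eta=16\lambda^2$. $\square$

*Proof of Theorem 4.1.* Lemma 4.2 with $\gamma=16\varepsilon$ gives a $\gamma$-exposed set $Y=\{y_1,\dots,y_p\}\subseteq K$, with exposing vectors $\theta_i$, such that
$$p\ge\frac\varepsilon{2G}N(K,C_\eta\varepsilon)^{\frac12-\eta}.$$
It suffices to prove $Q+1\ge p/2$. We may assume $p\ge2$.

*The instances.* Let $\pi$ range over probability vectors, and define
$$Z_i=\Big\{\sum_j\pi_jy_j:\ \pi_i\le\tfrac12\Big\},\qquad Z_0=\Big\{\sum_j\pi_jy_j:\ \max_j\pi_j\le\tfrac12\Big\}.$$
Put $R=\delta G/\varepsilon$ and $b=2\varepsilon\|\cdot\|+\chi_{RB}$. We use two families, each indexed by $i=1,\dots,p$:
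$$\begin{array}{lll}\text{($g$ known)}&g=\sigma_{Z_0}+b,&h_i=\max\{\sigma_{Z_0},\langle y_i,\cdot\rangle\};\\[2pt]\text{($h$ known)}&g_i=\sigma_{Z_i}+b,&h=\sigma_Y=\max\{\sigma_{Z_i},\langle y_i,\cdot\rangle\}.\end{array}$$
Set $Z=Z_0$ in the first family and $Z=Z_i$ in the second. On $RB$, the objective is
$$f(x)=\min\{2\varepsilon\|x\|,\varphi(x)\},\qquad\varphi(x)=2\varepsilon\|x\|+\sigma_Z(x)-\langle y_i,x\rangle.$$
The function $\varphi$ is convex, and $\langle y_i,\cdot\rangle-\sigma_Z$ is $G$-Lipschitz. Thus $f(0)-\inf f\le GR=\delta G^2/\varepsilon$, and the instances are admissible. Since $\langle\theta_i,y_i-z\rangle\ge\gamma/2$ for all $z\in Z$, we also have $\varphi(R\theta_i)\le-6\varepsilon R$.

*Every solution identifies $i$.* Let $\hat x$ be $\varepsilon$-directional stationary. If $\varphi(\hat x)>2\varepsilon\|\hat x\|$, then $\hat x\ne0$ and $f'(\hat x,-\hat x)\le-2\varepsilon\|\hat x\|$, a contradiction. Hence $f(\hat x)=\varphi(\hat x)$.

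Since $f\le\varphi$ on $RB$, the direction $R\theta_i-\hat x$ gives
$$-2\varepsilon R\le f'(\hat x,R\theta_i-\hat x)\le\varphi(R\theta_i)-\varphi(\hat x).$$
So $\varphi(\hat x)\le-4\varepsilon R$, and therefore $\langle y_i,\hat x\rangle-\sigma_Z(\hat x)\ge4\delta G$. It follows that every $(\delta,\varepsilon)$-solution $x$ satisfies $\langle y_i,x\rangle>\sigma_Z(x)$.

The set $Z$ contains $(y_i+y_j)/2$ for all $j\ne i$. Thus every such solution lies in
$$\mathcal C_i=\{x:\ \langle y_i,x\rangle>\langle y_j,x\rangle\text{ for all }j\ne i\}.$$
These cones are pairwise disjoint.

*Every query excludes at most one index.* For each family we define a reference answer that is valid for all but at most one $i$. Infeasibility does not depend on $i$, so consider a feasible query $q$.

In the first family, answer as if the hidden component were $\sigma_{Z_0}$, and let $x$ be the returned minimizer. We have $h_i\ge\sigma_{Z_0}$, with equality at $x$ unless $x\in\mathcal C_i$. Hence the minimizer, the value and the subgradient are all valid for $h_i$ unless $x\in\mathcal C_i$.

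In the second family, let $x$ minimize $\sigma_Y+b+q$. By the sum rule, there is $y=\sum_j\pi_jy_j\in\partial\sigma_Y(x)$ with $-y\in\partial(b+q)(x)$. Return $x$, the value $\sigma_Y(x)+b(x)$, and the vector $y+s$ for some $s\in\partial b(x)$. If $\pi_i\le1/2$, then
$$\langle y,\cdot\rangle\le\sigma_{Z_i}\le\sigma_Y,$$
with equality at $x$. The answer is then valid for $g_i$. At most one index has $\pi_i>1/2$.

*Conclusion.* Let the oracle for instance $i$ give the reference answer except when $i$ is the excluded index. Fix the random choices of the algorithm, and run it against the reference answers for at most $Q$ calls. At most $Q$ indices are excluded. On every other instance the run is identical, and its output lies in at most one cone $\mathcal C_i$.

The algorithm therefore succeeds on at most $Q+1$ of the $p$ instances. Averaging over its random choices gives $Q+1\ge p/2$. $\square$

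**Remark 2.** In these instances, the starting point $0$ is already critical, so the entire cost comes from directional stationarity. The lower bound also applies to global minimization over $RB$ with error $\varepsilon R$, because any such minimizer satisfies $f(x)<0$ and lies in $\mathcal C_i$. Conversely, one iteration of Algorithm 1 with $x^0=0$ and $\delta=R$ solves this global problem, by (3.2). The two problems thus obey the same law.

**Remark 3.** Suppose that $\Delta=\delta G^2/\varepsilon$, so that the prefactors in Theorems 3.6 and 4.1 are polynomial in $G/\varepsilon$.

* Let $K$ be an ellipsoid with semi-axes $e^{-j}$, $j=1,\dots,n$, where $n\ge\log(1/\varepsilon)$. As $\varepsilon\to0$, the optimal number of subproblems is $\exp\big((\frac14+o(1))\log^2(1/\varepsilon)\big)$, uniformly in $n$.
* Let $K$ be an $\ell_1$-ball, with $G/\varepsilon$ large and $n\ge(G/\varepsilon)^3$. By the entropy estimates of [20], the optimal number is $n^{\Theta(G^2/\varepsilon^2)}$.

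## 5. The randomized method

Update 1 assumes that a covering has been constructed. The following variant needs only an upper bound $w>0$ on $w(K)$. Linearization at a randomly perturbed point is used in [8] for finite maxima, with asymptotic guarantees. Here we obtain a finite bound for arbitrary $h$.

---

**Update 2 for $(Y,A)$**

* Fix $\nu\in(0,1)$, and put
$$s=\frac{\varepsilon\delta}{8w},\qquad\bar k=1+\frac{4\Delta}{\delta\varepsilon},\qquad J=\big\lceil4e^{64w^2/\varepsilon^2}\log(\bar k/\nu)\big\rceil.$$
* At iteration $k$, draw independent standard Gaussian vectors $\xi_1,\dots,\xi_J$.
* Let $Y$ consist of one subgradient of $h$ at each point $x^k+s\xi_j$, and set $A=0$.

---

**Theorem 5.1.** *Suppose that $\partial h(x)\subseteq K$ for all $x$, that $w(K)\le w$, and that $f(x^0)-\inf f\le\Delta$. Then Algorithm 1 with Update 2 solves at most $\bar kJ$ convex subproblems and returns a $(\delta,\varepsilon)$-solution with probability at least $1-\nu$.*

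*Conversely, when $w/\varepsilon$ is large and $\Delta/(\delta\varepsilon)$ exceeds an absolute constant, every randomized algorithm that succeeds with probability at least $1/2$ on this class needs $\exp(cw^2/\varepsilon^2)$ oracle calls in some dimension. Here $c>0$ is absolute.*

*Proof.* Condition on $x^k$, and let $z$ minimize $f$ over $B[x^k,\delta]$. The function $h$ is differentiable at almost every point $v$. For such a point, put $y=\nabla h(v)$ and
$$e(v)=h(z)-h(v)+\langle y,v-z\rangle\ge0.$$
Convexity of $h$ and optimality of $x_y$ give
$$f(x_y)\le g(x_y)-h(v)-\langle y,x_y-v\rangle\le f(z)+e(v).$$

Jensen's inequality yields $\mathbb E\,h(z+s\xi)\ge h(z)$, so
$$\mathbb E\,e(z+s\xi)\le sw=\varepsilon\delta/8.$$
By Markov's inequality, the set $\{e\le\varepsilon\delta/4\}$ has probability at least $1/2$ under $\mathcal N(z,s^2I)$.

Let $p$ be the probability of this set under $\mathcal N(x^k,s^2I)$. Applying the Cauchy–Schwarz inequality to the likelihood ratio gives
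$$\tfrac14\le p\,e^{\|z-x^k\|^2/s^2}\le p\,e^{64w^2/\varepsilon^2}.$$
Thus (3.2) fails at a given iteration with conditional probability at most $e^{-pJ}\le\nu/\bar k$. A union bound and Proposition 3.1 prove the first assertion.

For the second, take $\eta=1/4$ in Theorem 4.1. Let $K$ be a ball of radius $2C_\eta\varepsilon$ in dimension $n=\lfloor w^2/(2C_\eta\varepsilon)^2\rfloor$. Then $w(K)\le w$, the ratio $G/\varepsilon$ is an absolute constant, and $N(K,C_\eta\varepsilon)\ge2^n$. $\square$

**Remark 4.** Consider a function of the kind arising in statistical estimation [6]:
$$h(x)=\frac1S\sum_{i=1}^S\max_{1\le j\le m}\big(\langle a_{ij},x\rangle+b_{ij}\big),\qquad\|a_{ij}\|\le a,\quad m\ge2.$$
It can have $m^S$ active pieces, and the method of [18] solves one subproblem for each. Here we may take $K=\frac1S\sum_i\operatorname{conv}\{a_{ij}:j\le m\}$, for which $w(K)\le a\sqrt{2\log m}$. Update 2 needs $m^{O(a^2/\varepsilon^2)}$ subproblems per iteration, up to a logarithmic factor. This bound depends on neither the sample size $S$ nor the dimension $n$, and $g$ may be any proper lower semicontinuous convex function.

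## 6. Conclusion

For every compact convex set of admissible subgradients, approximate directional stationarity costs the square root of a covering number, in the sense of Theorems 3.6 and 4.1. The covering cost of [12] can therefore be reduced quadratically, and no randomized method can reduce it further in the worst case.

These are oracle bounds: they do not count the work needed to construct Update 1. They also leave room for faster methods on smaller classes, such as an explicit maximum of a few pieces. It remains open whether $\eta$ can be taken to be zero, and what the exact polynomial prefactor is.
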